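# The Block Oracle for General Covariance Matrices: extensively many outliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Optimal rotational invariant estimators of a covariance matrix Σ are built from the diagonal entries of Σ, or of Σ⁻¹, in the sample eigenbasis. We ask for the spectrum of a whole diagonal block whose size is proportional to the number $n$ of samples. For a general population spectrum and any window of sample eigenvalues, we find the limiting spectral law of the block of Σ⁻¹ in closed form. It is determined by the shrinkage function and the sample density inside the window. For a detached group of $r\asymp n$ outliers, we also find the limit of the norm of the block. In the spiked model of proportional rank, this yields the law of all principal angles between the sample and population subspaces, and the exact limit of the largest one. The proof reduces a loop equation to Spitzer's identity.

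## 1. Introduction

**1.1. Statistical problem.** Let $S$ be the sample covariance matrix of $n$ observations in dimension $p\asymp n$, with eigenvalues $\lambda_1\geqslant\dots\geqslant\lambda_p$ and eigenvectors $\mathbf u_i$. Let $\sigma_1\geqslant\dots\geqslant\sigma_p$ be the eigenvalues of the population covariance Σ. Among the matrices with eigenvectors $\mathbf u_i$, the closest to Σ in Hilbert–Schmidt norm has the *oracle* eigenvalues $\langle\mathbf u_i,\Sigma\mathbf u_i\rangle$. For $r$ separated outliers, Bun [8] showed that these are close to $\sigma_i^2/\lambda_i$ and can be estimated from the sample spectrum. His model requires $r$ to stay bounded.

When $r$ grows like $n$, a new question appears. Let $U_r=[\mathbf u_1,\dots,\mathbf u_r]$. The retained components are described by the blocks
$$U_r^*\Sigma U_r\qquad\text{and}\qquad U_r^*\Sigma^{-1}U_r .$$
The oracle sees only their diagonals. The off-diagonal entries are small, but there are now enough of them to change the spectrum at leading order. *What is that spectrum, and can it still be read from the sample eigenvalues?* In the spiked model, the question includes whether principal component analysis retains a part of every signal direction.

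**1.2. Overlaps and rotational invariant estimators.** Ledoit and Péché [13] computed local averages of the diagonal entries, which gives the first moment of a block. Individual entries were controlled by Ding, Li and Yang [9] and by Lin and Pan [14]. Green and Romanov [11] treated a proportional number of components using traces with two resolvents, which is information at the level of the second moment. Landau, Mel and Ganguli [12] computed mean squared overlaps for additive signals of extensive rank.

Principal angles are classical for bounded rank [18]. Recent extensions cover sublinear rank [19] and a regime in which the relevant dimension parameter is $o(n)$ [22, Theorem 5.1]. Allez and Bouchaud [1] studied the angles for small perturbations. Bernard and Hruza [6] gave an implicit variational description of the spectra of sub-blocks, which takes all cumulants of the ensemble as input. We know of no earlier determination of the law or of the norm of the above blocks when $r\asymp p\asymp n$.

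**1.3. Outline of the result.** Let $B_J$ be the block of Σ⁻¹ on the sample eigenvectors with $\lambda_i\in J$. Let ρ be the limiting sample density and let $\varphi$ be the Ledoit–Péché shrinkage function for Σ⁻¹. We prove that for every $k\geqslant 0$,
$$\frac1n\operatorname{Tr}B_J^k\;\longrightarrow\;\frac1{\pi(k+1)}\int_J\operatorname{Im}\Big(\varphi(x)+\int_J\frac{\rho(t)\,dt}{t-x-\mathrm i0}\Big)^{k+1}dx. \tag{1.1}$$
No regularity of the spectrum is needed, and $J$ may cut through the bulk. We then recover the law from these moments and locate its upper edge for a detached group of outliers. If the group has a common population value ℓ, above a general bulk, the answer is
$$\big\|U_r^*\Sigma^{-1}U_r\big\|=\frac1\ell+\min_{\lambda_{r+1}<x<\lambda_r}\ \frac1n\sum_{i=1}^p\frac1{|\lambda_i-x|}+o(1). \tag{1.2}$$
In the spiked model, (1.2) is an asymptotically exact sin Θ theorem. We also show that the largest angle tends to $\pi/2$ precisely when the group fails to detach.

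Two earlier ideas lie behind (1.1). Integrals of the form $\int\operatorname{Im}y^k$ are the conserved quantities of the complex Burgers equation in Matytsin's analysis of spherical integrals [17], which suggests the formula. Our proof does not use that analysis. It uses Baxter's algebraic form [5] of Spitzer's identity [21].

Section 2 states the theorems, Section 3 applies them, and Section 4 proves them. The remaining proofs are in the appendices.

**Conventions.** Limits of random quantities are taken in probability as $n\to\infty$. Traces and counting measures are divided by $n$, whatever the size of the matrix. The open half-planes are $\mathbb C_\pm$, and boundary values of Stieltjes transforms are taken from $\mathbb C_+$.

## 2. Model and result

**2.1. Model.** Let $S=\Sigma^{1/2}XX^*\Sigma^{1/2}$, where Σ is deterministic and $X\in\mathbb R^{p\times n}$ has independent $\mathcal N(0,1/n)$ entries.

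**Assumption 2.1.** We have $p/n\to\phi\in(0,\infty)$, the $\sigma_i$ lie in a fixed compact subset of $(0,\infty)$, and $\frac1n\sum_i\delta_{1/\sigma_i}$ converges weakly to a measure ν.

Then $\frac1n\sum_{i\leqslant p}\delta_{\lambda_i}$ converges to a compactly supported measure μ of mass $\phi$. Let $m(z)=\int(t-z)^{-1}\varrho(dt)$, where $\varrho=\mu+(1-\phi)\delta_0$ is a probability measure. Put
$$g(w):=\frac1w+\int\frac{\nu(da)}{a-w}. \tag{2.1}$$
In the notation of [8], $g(w)$ is the limit of $f(-w)$. We use the following known facts.

**Lemma 2.2** ([16, 20]).

*(i) For $z\in\mathbb C_+$, the only solution of $g(w)=z$ in $\mathbb C_-$ is $w=-m(z)$.*

*(ii) The function $m$ extends continuously to $\mathbb R\setminus\{0\}$. On $(0,\infty)$, the measure μ has mass $\min(1,\phi)$ and density $\rho=\pi^{-1}\operatorname{Im}m$.*

*(iii) A real $x$ lies outside $\operatorname{supp}\varrho$ if and only if $x=g(w)$ for some real $w\notin\operatorname{supp}\nu\cup\{0\}$ with $g'(w)<0$. In that case $w=-m(x)$.*

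**2.2. The block oracle.**

**Definition 2.3.** A *window* is a finite union $J$ of nondegenerate compact intervals in $(0,\infty)$. Let $U_J$ have as columns the $\mathbf u_i$ with $\lambda_i\in J$. Set $B_J:=U_J^*\Sigma^{-1}U_J$ and $B_r:=U_r^*\Sigma^{-1}U_r$.

Suppose that we minimize Stein's loss $\operatorname{Tr}(\Sigma^{-1}\Xi)-\log\det(\Sigma^{-1}\Xi)-p$ over the positive definite Ξ that commute with $U_JU_J^*$. The minimizer satisfies $U_J^*\Xi U_J=B_J^{-1}$, so we call $B_J^{-1}$ the *block oracle*. It is also the covariance of the selected principal scores of a new observation, conditionally on the other scores.

For a Borel set $K$, write $m_K(z)=\int_K(t-z)^{-1}\mu(dt)$. For $x$ in the interior of $J$, define
$$\varphi(x):=-2\operatorname{Re}m(x)-\frac{1-\phi}x,\qquad y_J(x):=\varphi(x)+m_J(x)=-\overline{m(x)}-m_{J^c}(x). \tag{2.2}$$
The function $\varphi$ is the shrinkage function of [13] for Σ⁻¹. We have $\operatorname{Im}y_J=\pi\rho$, and $y_J$ grows at most logarithmically at $\partial J$.

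**Theorem 2.4** (Law of the block). *Suppose that Assumption 2.1 holds and let $J$ be a window. The eigenvalue counting measure of $B_J$, divided by $n$, converges weakly to the compactly supported measure $\nu_J$ with moments*
$$\int t^k\,\nu_J(dt)=\frac1{\pi(k+1)}\int_J\operatorname{Im}\big(y_J(x)^{k+1}\big)\,dx,\qquad k\geqslant0. \tag{2.3}$$

Thus the restrictions of $\varphi$ and ρ to $J$ determine the spectrum of the block. In particular, $\nu_J$ is an explicit functional of the limiting sample spectrum. The case $k=1$ is the formula of [13].

To invert (2.3), we use the solutions of $g(w)=z$ that Lemma 2.2(i) discards. Define
$$\mathbf D:=\{w\in\mathbb C_+:\operatorname{Im}g(w)>0\},\qquad \Psi(w):=w-m_{J^c}(g(w)),$$
and, counting solutions with multiplicity,
$$N(\zeta):=\frac1\pi\sum_{w\in\mathbf D:\ \Psi(w)=\zeta}\operatorname{Im}g(w),\qquad\zeta\in\mathbb C_+ .$$

**Theorem 2.5** (Density). *Under the same hypotheses, $N(t+\mathrm i\eta)\,dt\to\nu_J$ weakly as $\eta\downarrow0$.*

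We turn to a detached group of outliers, for which the sum defining $N$ will have at most one term.

**Assumption 2.6.** There are $r=r(n)$ and $a_1<a_2$ such that:

(i) $1/\sigma_r\to a_1$, $\ 1/\sigma_{r+1}\to a_2$, and $\max_i\operatorname{dist}(1/\sigma_i,\operatorname{supp}\nu)\to0$;

(ii) $g'<0$ somewhere in $(a_1,a_2)$;

(iii) $g'\to+\infty$ at both ends of $(a_1,a_2)$.

By (i), $r/n\to\alpha:=\nu((0,a_1])>0$. Condition (ii) says that the group detaches. Condition (iii) is an edge regularity condition, which holds for instance if ν has atoms at $a_1$ and $a_2$. Nothing is required of the spacings inside the group.

**Lemma 2.7.** *Under Assumptions 2.1 and 2.6, there are $a_1<w_1<w_2<a_2$ such that $g'<0$ on $(w_1,w_2)$ and $g'>0$ on $(a_1,w_1)\cup(w_2,a_2)$. The points $\gamma_i:=g(w_i)$ satisfy $0<\gamma_2<\gamma_1$, and $(\gamma_2,\gamma_1)$ is a component of $\mathbb R\setminus\operatorname{supp}\mu$ at whose ends $m'\to\infty$. Moreover $\lambda_r\to\gamma_1$ and $\lambda_{r+1}\to\gamma_2$.*

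*Proof.* See Appendix C. □

**Theorem 2.8** (Norm of the outlier block). *Under Assumptions 2.1 and 2.6,*
$$\|B_r\|\longrightarrow\min\Big\{w+\int_{[0,\gamma_2]}\frac{\mu(dt)}{g(w)-t}\ :\ a_1<w<w_1,\ g(w)>\gamma_2\Big\}. \tag{2.4}$$

**Remark 2.9** (Scope). We obtain limits, without rates of convergence. The theorems concern blocks of Σ⁻¹. They determine the blocks of Σ when Σ has two distinct eigenvalues, as in Section 3.2. We do not have a closed form for $U_J^*\Sigma U_J$ in general.

## 3. Applications

**3.1. A degenerate group above a general bulk.** Suppose that Assumption 2.6 holds, and put
$$q(z):=m_{[\gamma_1,\infty)}(z)-m_{[0,\gamma_2]}(z).$$
On the gap $(\gamma_2,\gamma_1)$ we have $q(x)=\int|t-x|^{-1}\mu(dt)$.

**Corollary 3.1.** *Suppose that Assumptions 2.1 and 2.6 hold and that $\sigma_1=\dots=\sigma_r=\ell$. For real $t$, the equation $q(z)=t$ has at most one solution $z(t)\in\mathbb C_+$. Put $z(t)=0$ if it has none. Then the limiting spectral measure of $B_r-1/\ell$ is*
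$$(2\alpha-\phi)_+\,\delta_0+\pi^{-1}\operatorname{Im}z(t)\,dt, \tag{3.1}$$
*and (1.2) holds.*

*Proof.* See Appendix A. □

The quantity $\|B_r\|-1/\ell$ is the largest excess precision of a direction in the sample subspace. By (1.2), it has a consistent estimator that uses only the $\lambda_i$ and needs no smoothing parameter.

**3.2. Spiked covariance matrix and phase transition.** Let $\Sigma=I_p+(\ell-1)VV^*$, where $\ell>1$ and $V$ has $r$ orthonormal columns. Suppose that $p/n\to\phi$ and $r/n\to\alpha\in(0,\min(1,\phi))$. With $\beta=\phi-\alpha$,
$$g(w)=\frac1w+\frac\alpha{1/\ell-w}+\frac\beta{1-w}.$$
Let $\theta_1\leqslant\dots\leqslant\theta_r$ be the principal angles between the ranges of $U_r$ and $V$. The eigenvalues of $U_r^*\Sigma U_r$ are $1+(\ell-1)\cos^2\theta_j$. Those of $B_r$ are $1-d_j$, where
$$d_j:=(1-1/\ell)\cos^2\theta_j .$$
Let $\ell_c>1$ be the unique solution of
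$$(\ell_c-1)^{2/3}=(\alpha\ell_c^2)^{1/3}+\beta^{1/3}. \tag{3.2}$$

**Theorem 3.2** (Principal angles at proportional rank).

*(i) For every $\ell>1$, the measure $\frac1n\sum_j\delta_{1-d_j}$ converges to $\nu_J$. Here $J=[E,L]$, with $\mu([E,\infty))=\alpha$ and $L>\sup\operatorname{supp}\mu$.*

*(ii) If $\ell>\ell_c$, the limit of $\frac1n\sum_j\delta_{d_j}$ consists of an atom of mass $(2\alpha-\phi)_+$ at $1-1/\ell$ and a density. The density at $d>0$ is $\pi^{-1}\operatorname{Im}g(w)$, where $w$ is the unique solution in $\mathbf D$ of*
$$g(w)=g(w+d),$$
*and is zero if there is no such solution. This equation has degree at most four.*

*(iii) For every $\ell>1$,*
$$\cos^2\theta_r\longrightarrow\frac\ell{\ell-1}\,\max\big\{w'-w:\ 1/\ell<w\leqslant w'<1,\ g(w)=g(w')\big\}. \tag{3.3}$$
*The limit is positive if and only if $\ell>\ell_c$. It is of exact order $\sqrt{\ell-\ell_c}$ as $\ell\downarrow\ell_c$.*

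*Proof.* See Appendix B. □

So the largest angle is given by the longest horizontal chord of the graph of $g$ between its two positive poles.

As a consistency check, let $\alpha\to0$. Then (3.2) becomes the threshold $1+\sqrt\phi$ of [4]. Above it, the longest chord tends to the one from $1/\ell$ to $\ell/\lambda$, where $\lambda=\ell+\phi\ell/(\ell-1)$ is the outlier location. This gives $1+(\ell-1)\cos^2\theta_r=\ell^2/\lambda$, as in [8, Corollary 3.1]. At bounded rank the squared cosine vanishes linearly at the threshold, so the square root in (iii) is an effect of proportional rank. For $\phi=0.5$, $\alpha=0.1$ and $\ell=6$, the limit (3.3) is about $0.71$, whereas the bounded-rank formula gives $0.89$.

## 4. Proof of Theorems 2.4, 2.5 and 2.8

**4.1. Tools and notations.** Consider a normalized GOE matrix and a deterministic symmetric matrix $D$ of the same size, with bounded norm and convergent spectral measure. We use two known results.

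* Normalized traces of polynomials in the two matrices converge to those of a free pair [2, Theorem 5.4.5].
* If also the largest distance from an eigenvalue of $D$ to the limiting support tends to zero, then operator norms of polynomials converge as well. This is [10, Section 4.2], the real version of [15].

We realize $X$ as a rescaled off-diagonal block of a GOE matrix of size $p+n$, and take $D=\Sigma^{1/2}\oplus0$. We obtain positive elements $\mathsf s,\mathsf a$ of a von Neumann algebra with a faithful normal trace τ, such that $\tau(1)=\phi$ and
$$\tfrac1n\operatorname{Tr}Q(S,\Sigma^{-1})\to\tau(Q(\mathsf s,\mathsf a)) \tag{4.1}$$
for every noncommutative polynomial $Q$. Under Assumption 2.6(i), the norms converge too.

By uniform approximation, both statements allow continuous functions of $S$ in $Q$. Since $\mu(\partial J)=0$ and $|\operatorname{Tr}(F(S)T)|\leqslant\|T\|\sum_i|F(\lambda_i)|$, the limit (4.1) also allows $\mathbf 1_J(S)$.

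Put $\mathsf e=\mathbf 1_J(\mathsf s)$ and $\mathsf b=\mathsf{eae}$, with the convention $\mathsf b^0=\mathsf e$. It follows that $\nu_J$ exists and has moments $\tau(\mathsf b^k)$.

For an element $T$ of the algebra, define a complex measure $\langle T\rangle$ by $\int F\,d\langle T\rangle=\tau(F(\mathsf s)T)$. It satisfies $|\langle T\rangle|\leqslant\|T\|\mu$, and its total variation is at most $\tau(|T|)$. The measures $\mu_k:=\langle\mathsf b^k\rangle$ are positive, are carried by $J$, and have bounded densities. Let $M_k$ be their Stieltjes transforms, and put
$$h:=m+m_{J^c}=-\overline{y_J}\quad\text{on }J.$$

We also use $\Phi(\xi):=\int|a\xi-1|^{-2}\nu(da)$. From (2.1),
$$\operatorname{Im}g(w)=\frac{\operatorname{Im}w}{|w|^2}\big(\Phi(1/w)-1\big),\qquad w^2g'(w)=\Phi(1/w)-1\quad\text{for real }w. \tag{4.2}$$
The function Φ is strictly convex on every real interval that avoids $1/\operatorname{supp}\nu$.

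**4.2. The main identity.**

**Proposition 4.1.** *Almost everywhere on $J$, we have $\operatorname{Im}M_0=\operatorname{Im}h$ and*
$$\operatorname{Im}M_{k+1}=-\operatorname{Im}(hM_k),\qquad k\geqslant0. \tag{4.3}$$

*Proof.* Both sides of the first identity equal $\pi\rho$.

For (4.3), let $Z=\Sigma^{1/2}X$. Gaussian integration by parts reads $\mathbb E[(\Sigma^{-1}Z)_{ij}F]=n^{-1}\mathbb E[\partial F/\partial Z_{ij}]$. Take $F=(Z^*Q)_{ji}$, where $Q$ is a monomial in $S$ and Σ⁻¹, and sum over $i$ and $j$. This gives
$$\mathbb E\operatorname{Tr}(\Sigma^{-1}SQ)=\mathbb E\operatorname{Tr}Q+\frac1n\sum_{Q=Q_1SQ_2}\mathbb E\big[\operatorname{Tr}(SQ_1)\operatorname{Tr}Q_2+\operatorname{Tr}(SQ_1Q_2^*)\big].$$
All moments of $\|X\|$ are bounded. We may therefore divide by $n$ and pass to the limit:
$$\tau(\mathsf{as}Q)=\tau(Q)+\sum_{Q=Q_1\mathsf sQ_2}\tau(\mathsf sQ_1)\,\tau(Q_2).$$

Let $\psi_0$ and χ be polynomials, and put $\psi(x)=x\psi_0(x)$ and $T=\mathsf a\chi(\mathsf s)$. Write $F[x,x']=(F(x)-F(x'))/(x-x')$. The choice $Q=\psi_0(\mathsf s)T^k$ gives
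$$\begin{aligned}\tau\big(\mathsf a\psi(\mathsf s)T^k\big)={}&\int\psi_0\,d\langle T^k\rangle+\iint x\,\psi_0[x,x']\,\mu(dx)\,\langle T^k\rangle(dx')\\&+\sum_{j=1}^k\iint\psi(x)\,\chi[x,x']\,\langle T^{j-1}\mathsf a\rangle(dx)\,\langle T^{k-j}\rangle(dx').\end{aligned}\tag{4.4}$$
By approximation, (4.4) holds for $\psi_0,\chi\in C^1$.

Take $\psi_0$ with compact support in the interior of $J$. Take $0\leqslant\chi\leqslant1$ with $\chi=1$ on $J$, and let $\chi\downarrow\mathbf 1_J$. The kernel $\psi(x)\chi[x,x']$ converges boundedly to $\psi(x)\mathbf 1_{J^c}(x')/(x-x')$. The measures in (4.4) are dominated by a multiple of μ, and converge in total variation to those with $T=\mathsf{ae}$. The left side tends to $\int\psi\,d\mu_{k+1}$.

For $l\geqslant1$, the measure $\langle(\mathsf{ae})^l\rangle=\mu_l$ gives no mass to $J^c$. Hence every term with $j<k$ in the second line of (4.4) vanishes, which is why the equation closes. For $k\geqslant1$, the term $j=k$ equals $-\int\psi\,m_{J^c}\,d\mu_k$. For $k=0$, the same term comes from the region $x'\in J^c$ of the first double integral.

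Finally, $x\psi_0[x,x']=\psi[x,x']-\psi_0(x')$ and $\psi_0(x')=\psi[0,x']$. Recalling that μ has mass $\phi$ and that $\varrho=\mu+(1-\phi)\delta_0$, we get for all $k\geqslant0$
$$\int\psi\,d\mu_{k+1}=\iint\psi[x,x']\,\varrho(dx)\,\mu_k(dx')-\int\psi\,m_{J^c}\,d\mu_k .$$
Remove the strip $|x-x'|<\varepsilon$ from the double integral, split the numerator, and let $\varepsilon\to0$. Both measures have bounded densities near $\operatorname{supp}\psi$, so their truncated Hilbert transforms converge in $L^2$ there. The double integral is thus
$$-\int\psi\operatorname{Re}M_k\,d\varrho-\int\psi\operatorname{Re}m\,d\mu_k.$$
Since ψ is arbitrary,
$$\operatorname{Im}M_{k+1}=-\operatorname{Im}m\,\operatorname{Re}M_k-(\operatorname{Re}m+m_{J^c})\operatorname{Im}M_k,$$
which is (4.3). □

**4.3. Conclusion of the proof of Theorem 2.4.** Let $\mathcal H$ consist of the functions that belong to the Hardy space $H^s(\mathbb C_+)$ for all $1<s<\infty$ and have real boundary values almost everywhere off $J$. By Hölder's inequality, $\mathcal H$ is a real algebra. An element of $\mathcal H$ is determined by its imaginary part on $J$, because an $H^2$ function with real boundary values is zero.

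The function $h$ lies in $L^s(J)$ for all $s<\infty$. By the theorem of M. Riesz, $\mathcal H$ therefore contains the $M_k$ and the functions
$$K_j(z):=\frac1\pi\int_J\frac{\operatorname{Im}(h(t)^j)}{t-z}\,dt,\qquad j\geqslant1.$$
Define $E_0=1$ and $E_1,E_2,\ldots\in\mathcal H$ by the formal series
$$\sum_{k\geqslant0}E_k\,\epsilon^k=\exp\sum_{j\geqslant1}\frac{\epsilon^j}jK_j .$$
On $J$ we have
$$(1-\epsilon h)\sum_{k\geqslant0}E_k\,\epsilon^k=\exp\sum_{j\geqslant1}\frac{\epsilon^j}j\,(K_j-h^j).$$
Each $K_j-h^j$ is real on $J$. Hence $\operatorname{Im}E_{k+1}=\operatorname{Im}(hE_k)$ there for all $k\geqslant0$. Proposition 4.1 and induction give $E_{k+1}=(-1)^kM_k$.

Each $K_j$ is $O(1/z)$ at infinity, so $E_{k+1}=K_{k+1}/(k+1)+O(z^{-2})$. Comparing the coefficients of $1/z$, we find
$$(-1)^k\tau(\mathsf b^k)=\frac1{\pi(k+1)}\int_J\operatorname{Im}(h^{k+1})\,dx.$$
Since $y_J=-\bar h$, this is (2.3). □

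**4.4. Proof of Theorem 2.5.** Let $\Gamma=\{w\in\mathbb C_+:\operatorname{Im}g(w)=0\}$ and $\omega(x)=-\overline{m(x)}$.

**Lemma 4.2.**

*(i) We have $g'\neq0$ on Γ, and $\Gamma=\{\omega(x):x>0,\ \rho(x)>0\}$. For such $x$, $g(\omega(x))=x$ and ρ is analytic near $x$.*

*(ii) For $w\in\mathbf D$, we have $\operatorname{Im}\Psi(w)\leqslant\min\{\operatorname{Im}w,\ \operatorname{Im}m_J(g(w))\}$.*

*Proof.* (i) For $w\in\Gamma$, (4.2) gives $\int|w/(a-w)|^2\nu(da)=1$. The number $w/(a-w)$ is not real. Hence
$$w^2g'(w)=\int\Big(\frac w{a-w}\Big)^2\nu(da)-1$$
has negative real part. By Lemma 2.2(i), the local inverse of $g$ near $\bar w$ agrees with $-m$ on $\mathbb C_+$. So $m$ continues analytically to $x=g(w)$, with $w=\omega(x)$. The density is then positive around $x$, which forces $x>0$. Conversely, if $\rho(x)>0$, let $z\to x$ in $g(-m(z))=z$ and conjugate.

(ii) The first bound is clear. With $z=g(w)$, the second says that $\operatorname{Im}w\leqslant\operatorname{Im}m_{\mathbb R}(z)$.

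Suppose first that ν has finitely many atoms, and let $A$ be the sum of their locations. Clearing denominators shows that the roots of $g=z$ add up to $A+(1-\phi)/z$. None of them is real. The only one in $\mathbb C_-$ is $-m(z)$, and it is simple, as one sees by differentiating $g(-m(z))=z$. Therefore
$$\sum_{w'\in\mathbb C_+:\ g(w')=z}w'=A+m_{\mathbb R}(z), \tag{4.5}$$
and the bound follows.

In general, approximate ν weakly by finitely supported measures of the same mass on $\operatorname{supp}\nu$. The corresponding functions $g$ and $m$ converge locally uniformly on $\mathbb C_+$, so the bound passes to the limit. □

Fix $\eta>0$ and let $\mathbf D_\eta=\{w\in\mathbf D:\operatorname{Im}\Psi(w)>\eta\}$. Since $g(\infty)=0\notin J$, Lemma 4.2(ii) shows that the closure of $\mathbf D_\eta$ is a compact subset of $\mathbb C_+$. It also shows that this closure meets Γ only at points $\omega(x)$ with $x\in J$.

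The function Ψ cannot equal a constant of $\mathbb C_+$ on a component of $\mathbf D$. Such a component would be relatively compact in $\mathbb C_+$, with $\operatorname{Im}g=0$ on its boundary, against the maximum principle.

We need the behaviour of Ψ near Γ. If $x$ is interior to $J$ and $\rho(x)>0$, then Ψ continues analytically across $\omega(x)$, and $\Psi(\omega(x))=y_J(x)$. If $x\in\partial J$ and $\rho(x)>0$, then near $x$ the function $m_{J^c}(z)$ is $\pm\rho(z)\log(z-x)$ plus an analytic function. At distance ε from such a point $\omega(x)$, we thus have $\Psi=O(|\log\varepsilon|)$ and $\Psi'=O(1/\varepsilon)$.

Remove from $\mathbf D_\eta$ the discs of radius ε around these finitely many points. What remains is bounded by finitely many analytic arcs. For a real polynomial $F$, apply Green's identity $\oint(u\,\partial_{\mathbf n}v-v\,\partial_{\mathbf n}u)\,ds=0$ to the harmonic functions
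$$u=\operatorname{Im}g,\qquad v=\operatorname{Im}F(\Psi-\mathrm i\eta).$$
There are three kinds of boundary arcs.

* On arcs of Γ, we have $u=0$ and $-\partial_{\mathbf n}u\,ds=|g'|\,ds=dx$.
* On arcs where $\Psi=t+\mathrm i\eta$ with $t$ real, we have $v=0$ and $\partial_{\mathbf n}v\,ds=-F'(t)\,|dt|$. By the open mapping theorem, these arcs contain all points of $\mathbf D$ outside the discs at which $\operatorname{Im}\Psi=\eta$.
* On the circles, $u=O(\varepsilon)$, and their total contribution is $O(\varepsilon|\log\varepsilon|^{\deg F})$.

Letting $\varepsilon\to0$, we obtain
$$\int F'(t)\,N(t+\mathrm i\eta)\,dt=\frac1\pi\int_{J\cap\{\pi\rho>\eta\}}\operatorname{Im}F\big(y_J(x)-\mathrm i\eta\big)\,dx. \tag{4.6}$$
Here we use monotone convergence when $F'(t)=t^{2k}$, and then dominated convergence for general $F$.

As $\eta\downarrow0$, the right side tends to $\int F'\,d\nu_J$ by (2.3). So all moments converge. Since $\nu_J$ has compact support, weak convergence follows. □

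We record a way to find points of the support.

**Lemma 4.3.**

*(i) If $w\in\mathbf D$, $\Psi(w)$ is real, and Ψ is not constant near $w$, then $\Psi(w)\in\operatorname{supp}\nu_J$.*

*(ii) Let $w$ be real, and let $\mathbf D$ contain an upper half-disc centred at $w$. Suppose that Ψ continues to a nonconstant analytic function near $w$, real on the real axis, with $\Psi'(w)=0$. Then $\Psi(w)\in\operatorname{supp}\nu_J$.*

*Proof.* (i) By the open mapping theorem, $N$ is bounded below by a positive constant on an upper half-disc centred at $\Psi(w)$. Apply Theorem 2.5.

(ii) In a local coordinate ξ that preserves the upper half-plane, $\Psi-\Psi(w)=\pm\xi^k$ with $k\geqslant2$. Apply (i) along the ray $\arg\xi=\pi/k$, and use that the support is closed. □

**4.5. Proof of Theorem 2.8.** Fix $w_0\in(w_1,w_2)$. Let $x_0=g(w_0)$ and $J=[x_0,L]$, with $L>\sup\operatorname{supp}\mu$. With probability tending to one, $B_r=B_J$ and no $\lambda_i$ is near $\partial J$. We may then replace $\mathbf 1_J$ by a continuous function. The convergence of norms and the faithfulness of τ give
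$$\|B_r\|\to\|\mathsf b\|=\max\operatorname{supp}\nu_J .$$
It remains to compute this maximum. Let
$$\Delta:=\{w\in\mathbb C_+:\operatorname{Re}(1/w)>1/w_0\},$$
which is the half-disc with diameter $[0,w_0]$. On its semicircle, $\Phi(1/w)\leqslant\Phi(1/w_0)<1$. By (4.2), the semicircle does not meet $\mathbf D\cup\Gamma$.

**Lemma 4.4.** *If $\rho(x)>0$, then $\omega(x)\in\Delta$ if and only if $x\in J$. Moreover, $\operatorname{Re}y_J$ is strictly decreasing on $J\cap\{\rho>0\}$.*

*Proof.* We use an indefinite version of the Cauchy–Schwarz arguments of [7, 20]. Consider the Hermitian form
$$[\psi,\psi']=\int\psi\,\overline{\psi'}\,d\nu-\psi(0)\overline{\psi'(0)}$$
and the functions $k_w(a)=1/(a-w)$. They satisfy
$$[k_w,k_{w'}]=\frac{g(w)-\overline{g(w')}}{w-\overline{w'}},\qquad[k_{w_0},k_{w_0}]=g'(w_0)<0.$$
In particular $[k_w,k_w]=0$ when $w$ or $\bar w$ lies on Γ.

The form is nonnegative on the hyperplane $\psi(0)=0$. It therefore has no negative definite plane, and so it is also nonnegative on the orthogonal complement of $k_{w_0}$.

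Let $w=\omega(x)\in\Gamma$. The function $wk_w-w_0k_{w_0}$ vanishes at $0$. Hence
$$0\leqslant w_0^2g'(w_0)-2\operatorname{Re}\frac{x-x_0}{1/w_0-1/w}.$$
Thus $x-x_0$ and $\operatorname{Re}(1/w)-1/w_0$ have the same strict sign. This is the first claim.

Now take distinct $x,x'\in J\cap\{\rho>0\}$. Put $w=\omega(x)$, $w'=\omega(x')$ and $\kappa=(x-x')/(w-w')$. Consider the two functions
$$wk_w-\overline{w'}\,k_{\overline{w'}},\qquad\frac{w-w_0}{x-x_0}\,k_w-\frac{\overline{w'}-w_0}{x'-x_0}\,k_{\overline{w'}}.$$
The first vanishes at $0$ and at no point of $\operatorname{supp}\nu$. The second is orthogonal to $k_{w_0}$. Expanding their squares gives
$$\operatorname{Re}(ww'\kappa)<0,\qquad\operatorname{Re}\big((w_0-w)(w_0-w')\kappa\big)\leqslant0.$$
On Δ we have $\arg w>0>\arg(w_0-w)$ and $\arg w-\arg(w_0-w)<\pi/2$. Therefore $1$ is a combination of $ww'$ and $(w_0-w)(w_0-w')$ with positive coefficients, and $\operatorname{Re}\kappa<0$.

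So $\operatorname{Re}\omega$ is strictly decreasing on $J\cap\{\rho>0\}$. The claim follows because $y_J=\omega-m_{J^c}$ and $m_{J^c}$ increases on $J$. □

Put $t_1=y_J(\gamma_1)=\Psi(w_1)$. By Lemma 4.4 and continuity, $\operatorname{Re}y_J\leqslant t_1$ on $J\cap\{\rho>0\}$.

**Lemma 4.5.** *For $\zeta\in\mathbb C_+$, the equation $\Psi(w)=\zeta$ has at most one solution in $\mathbf D$, counted with multiplicity. Any solution lies in Δ. There is none if $\operatorname{Re}\zeta>t_1$.*

*Proof.* Take $0<\eta<\operatorname{Im}\zeta$. Since $\partial J$ avoids $\operatorname{supp}\mu$, the function Ψ is analytic near the closure of $\mathbf D_\eta$. The cycle $\Psi(\partial\mathbf D_\eta)$ consists of pieces of the line $\mathbb R+\mathrm i\eta$ and of the curve $\{y_J(x):x\in J,\ \pi\rho(x)>\eta\}$. This curve is traversed once, and by Lemma 4.4 it is a graph over the real axis.

If ζ is off the graph, the number of solutions is the winding number of the cycle around ζ. The vertical ray going up from ζ crosses the cycle at most once, and does not cross it if $\operatorname{Re}\zeta>t_1$. This gives the bounds on the number of solutions. They extend to ζ on the graph, because solutions persist under small changes of ζ.

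By the maximum principle for $\operatorname{Im}\Psi$, each component of $\mathbf D_\eta$ has a boundary point $\omega(x)\in\Gamma$ with $x\in J$. This point lies in Δ, and the component cannot cross the semicircle. Hence $\mathbf D_\eta\subset\Delta$. □

The constraint set in (2.4) is an interval $(w_3,w_1)$, and the function to be minimized is Ψ. We first show that Ψ is strictly convex there in the variable $\xi=1/w$. The function $g(1/\xi)$ has derivative $1-\Phi(\xi)$. It is concave on this interval, since Φ is convex and $\Phi(1/w_0)<1=\Phi(1/w_1)$. The function $-m_{J^c}$ is convex and decreasing on $(\gamma_2,\infty)$. Finally, $1/\xi$ is strictly convex.

Next, $\Psi'=1-m_{J^c}'(g)\,g'$ equals $1$ at $w_1$, and it tends to $-\infty$ at $w_3$. Indeed, either $w_3=a_1$ and $g'\to\infty$, or $g(w_3)=\gamma_2$ with $g'(w_3)>0$, and then $m_{J^c}'\to\infty$ by Lemma 2.7. Hence Ψ has a unique minimizer $w_*\in(w_3,w_1)$, and $\Psi'>0$ on $(w_*,w_1]$.

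Put $t_*=\Psi(w_*)$. Since $g'(w_*)>0$, Lemma 4.3(ii) gives $t_*\in\operatorname{supp}\nu_J$. We use Theorem 2.5 to show that there is no mass to its right.

* Let $t=\Psi(w)$ with $w\in(w_*,w_1)$. Both $\Psi'(w)$ and $g'(w)$ are positive, so the local inverse of Ψ sends the points $\zeta\in\mathbb C_+$ near $t$ into $\mathbf D$. By Lemma 4.5 it gives the only solution, and $N(\zeta)=O(\operatorname{Im}\zeta)$ near $t$. Thus $\nu_J((t_*,t_1))=0$.
* By Lemma 4.5, $\nu_J((t_1,\infty))=0$.
* If $|g(w)|\to\infty$ along a sequence in Δ, then the sequence accumulates only in $[0,a_1]$, and $\Psi(w)-w\to0$. As $t_1>a_1$, Lemma 4.5 shows that $N$ is bounded near $t_1$. Thus $\nu_J(\{t_1\})=0$.

Therefore $\max\operatorname{supp}\nu_J=t_*$, which is (2.4). □

## Appendices

### A. Proof of Corollary 3.1

We keep the notation of Section 4.5, so that $q=m_J-m_{J^c}$.

*The inverse of $g$.* The function $g$ is now meromorphic near the closure of Δ, with poles only at $0$ and $1/\ell$. It is real or infinite on the boundary of $\mathbf D\cap\Delta$. Hence $g:\mathbf D\cap\Delta\to\mathbb C_+$ is proper.

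For large imaginary $z$, the root of $g=z$ near $0$ lies in $\mathbb C_-$. The root near $1/\ell$ is $1/\ell-\alpha/z+O(z^{-2})$, which lies in Δ. So the map has degree one. Its inverse $W$ is bounded, and $W-1/\ell=O(1/z)$ belongs to $H^2$.

If a boundary value $W(x)$ is not real, it lies in $\Gamma\cap\Delta$. By Lemmas 4.2 and 4.4, it then equals $\omega(x)$, with $x\in J$. Conversely, if $x\in J$ and $\rho(x)>0$, then $W$ is the local inverse of $g$ near $\omega(x)$. Thus $\operatorname{Im}W=\pi\rho\mathbf 1_J$ almost everywhere, and
$$W(z)=1/\ell+m_J(z),\qquad\Psi(W(z))=1/\ell+q(z). \tag{A.1}$$

*The density.* By Lemma 4.5, for $\zeta\in\mathbb C_+$ the equation $q(z)=\zeta$ has at most one solution in $\mathbb C_+$, and $N(1/\ell+\zeta)=\pi^{-1}\operatorname{Im}z$. Since $q$ is an open map, uniqueness also holds for real $\zeta=t$.

Because $q(\infty)=0$, the solutions are bounded on $\{|\zeta|\geqslant\delta\}$ for each $\delta>0$. Fix $t\neq0$ and let $\zeta=t+\mathrm i\eta$ with $\eta\downarrow0$. If $q(z)=t$ has a solution in $\mathbb C_+$, the solutions for ζ converge to it, by openness. Otherwise all their limit points are real. Dominated convergence gives (3.1) away from $0$.

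*The atom.* Only large solutions $z$ can produce an atom at $0$. At infinity, $q(z)=-(2\alpha-\phi)/z+O(z^{-2})$.

If $2\alpha\neq\phi$, the large solution is $-(2\alpha-\phi)/\zeta$ plus a function analytic near $0$ and real on the real axis. It lies in $\mathbb C_+$ exactly when $2\alpha>\phi$, and it then contributes a Poisson kernel of mass $2\alpha-\phi$.

If $2\alpha=\phi$, then $q(z)\sim-cz^{-2}$ with $c=\int_Jt\,d\mu-\int_{J^c}t\,d\mu>0$. Hence $z=O(|\zeta|^{-1/2})$, and there is no atom.

*The norm.* The function $g$ maps $(w_3,w_1)$ onto $(\gamma_2,\gamma_1)$, with inverse $W$. By (A.1) and Theorem 2.8,
$$\|B_r\|\to1/\ell+\min_{(\gamma_2,\gamma_1)}q, \tag{A.2}$$
and the minimum of the strictly convex function $q$ is attained in the open gap. The function $\frac1n\sum_i|\lambda_i-x|^{-1}$ is convex on $(\lambda_{r+1},\lambda_r)$. By Lemma 2.7, it converges to $q$ locally uniformly on $(\gamma_2,\gamma_1)$. The minima therefore converge, which proves (1.2). □

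### B. Proof of Theorem 3.2

*Part (i).* We have $E>0$ because $\alpha<\min(1,\phi)$. The window $J$ contains $r+o(n)$ sample eigenvalues. Cauchy interlacing and Theorem 2.4 give the claim.

For the other parts, note that for real ξ,
$$\Phi(\xi)=\frac{\alpha\ell^2}{(\ell-\xi)^2}+\frac\beta{(\xi-1)^2},\qquad\min_{(1,\ell)}\Phi=\frac{\big((\alpha\ell^2)^{1/3}+\beta^{1/3}\big)^3}{(\ell-1)^2}. \tag{B.1}$$
As a function of ℓ, this minimum has a negative derivative and decreases from ∞ to $\alpha<1$. So $\ell_c$ is well defined, and Assumption 2.6 holds exactly when $\ell>\ell_c$.

*The case $\ell>\ell_c$.* For $z\in\mathbb C_+$, the cubic equation $g(w)=z$ has two roots in $\mathbb C_+$. By (A.1) and (4.5), they are
$$W(z)=1/\ell+m_J(z),\qquad\widetilde W(z)=1+m_{J^c}(z). \tag{B.2}$$
Consequently
$$1-\Psi(W(z))=1-1/\ell-q(z)=\widetilde W(z)-W(z). \tag{B.3}$$

Suppose that $w\in\mathbf D$, $d>0$ and $g(w)=g(w+d)=z$. Then $\{w,w+d\}=\{W(z),\widetilde W(z)\}$. If $w=\widetilde W(z)$, then (B.3) and Lemma 4.3(i) would put $1+d$ in $\operatorname{supp}\nu_J$, although $\|B_r\|\leqslant1$. Hence $w=W(z)$. The solutions in (ii) thus correspond exactly to the solutions of $q(z)=1-1/\ell-d$, and (ii) follows from (3.1).

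On $(1/\ell,1)$, the function $g$ increases from $-\infty$ to $\gamma_1$, decreases to $\gamma_2$, and then increases to $+\infty$. Nontrivial horizontal chords therefore have heights in $[\gamma_2,\gamma_1]$. At a height $x$ in the open gap, the three roots are $W(x)<-m(x)<\widetilde W(x)$. So (3.3) follows from (A.2) and (B.3), and the limit is positive.

Let $\delta=\ell-\ell_c$ be small, and let $1/w_c$ be the minimizer in (B.1). By (4.2) and the uniform convexity of Φ, we have $w_2-w_1\asymp\sqrt\delta$, and
$$g'(w)\geqslant c(w-w_c)^2-C\delta\quad\text{on }(1/\ell,1)$$
for some constants $c,C>0$. The longest chord has length at least $w_2-w_1$. On the other hand, $g'$ integrates to zero over a chord of length $d$, so $cd^3/12\leqslant C\delta d$. This proves the order $\sqrt\delta$.

*The case $\ell\leqslant\ell_c$.* Now $g$ is strictly increasing on $(1/\ell,1)$, so the right side of (3.3) is zero. Since $\|B_r\|\leqslant1$, part (i) reduces the claim to $1\in\operatorname{supp}\nu_J$, with $J=[E,L]$.

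Near $w=1$ we have $1/g(w)=(1-w)/\beta+O((1-w)^2)$. At infinity, $m_{J^c}(z)=-\beta/z+O(z^{-2})$. Hence Ψ continues analytically to $w=1$, is real on the real axis, and satisfies
$$\Psi(w)=1+O((w-1)^2).$$
By (4.2), $\mathbf D$ contains an upper half-disc centred at $1$. If Ψ is not constant there, Lemma 4.3(ii) finishes the proof.

Suppose instead that $\Psi\equiv1$ near $1$. Then $\widetilde W=1+m_{J^c}$ solves $g(\widetilde W(z))=z$ for large $z$, and hence on all of $\mathbb C_+$. By (4.5), the other root in $\mathbb C_+$ is $W=1/\ell+m_J$. So (B.2) and (B.3) hold again.

The real set $\{\Phi<1\}$ consists of two half-lines, which $\xi\mapsto g(1/\xi)$ maps onto two half-lines. By Lemma 2.2(iii), $\operatorname{supp}\mu\cap(0,\infty)$ is an interval. It contains $E$ in its interior, since $0<\alpha<\min(1,\phi)$.

As $z\to E$, the roots $W(z)$ and $\widetilde W(z)$ converge to roots of the cubic $g=E$. In particular $m_J$ is bounded near $E$, which forces $\rho(E)=0$. By Lemma 4.2(i), all roots of $g=E$ are then real.

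If $W(E)$ were a simple root, $W$ would be real on an interval around $E$, and ρ would vanish just to the right of $E$. This is impossible. The same argument applies to $\widetilde W$ on the left of $E$. So both roots are multiple. A cubic has at most one multiple root, and therefore $W(E)=\widetilde W(E)$.

Finally, $\operatorname{Im}(\widetilde W-W)$ has boundary values $\pi\rho$ to the left of $E$ and $-\pi\rho$ to its right. It takes both signs in every upper half-disc centred at $E$, so it vanishes along a sequence $z_k\to E$ in $\mathbb C_+$. By (B.3) and Lemma 4.3(i), the real numbers $\Psi(W(z_k))$ belong to $\operatorname{supp}\nu_J$. They tend to $1$. □

### C. Proof of Lemma 2.7

The sign pattern of $g'$ follows from (4.2), the strict convexity of Φ, and Assumption 2.6(ii)–(iii). By Lemma 2.2(iii), the interval $(\gamma_2,\gamma_1)$ avoids $\operatorname{supp}\varrho$, and $-m$ maps it onto $(w_1,w_2)$. There $m'=-1/g'(-m)$, which tends to infinity at both ends. So both ends belong to $\operatorname{supp}\varrho$. If $\gamma_2$ were $0$, it would be an isolated point of this support, hence an atom, and $m$ would be unbounded near it. Thus $\gamma_2>0$.

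We now use the exact separation theorem [3, Theorems 1.1 and 1.2]. Let $[x,x']\subset(0,\infty)$ be an interval on which $m<0$. Suppose that, for all large $n$, a fixed neighbourhood of it avoids the support of the law ϱ built from the spectrum of Σ at size $n$. The theorem states that, with probability tending to one, no $\lambda_i$ lies in $[x,x']$ and
$$\#\{i:\lambda_i>x'\}=\#\{i:\sigma_i>-1/m(x')\}.$$

The size-$n$ version of $g$ converges to $g$, together with its derivative, locally uniformly on $(a_1,a_2)$. By Lemma 2.2(iii), the hypothesis therefore holds for every $[x,x']\subset(\gamma_2,\gamma_1)$, and the count on the right is $r$ for large $n$. Since $\gamma_1,\gamma_2\in\operatorname{supp}\mu$, weak convergence of the sample spectrum gives $\lambda_r\to\gamma_1$ and $\lambda_{r+1}\to\gamma_2$. □
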